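# A FIXED PATTERN OF DELAYED STEEPEST DESCENT STEPS WITH THE ASYMPTOTIC RATE OF CONJUGATE GRADIENTS

Claude

*Autonomous unpublished manuscript*

The Barzilai–Borwein and alternate step (AS) methods use only steepest descent (SD) stepsizes, some of them with a delay. We ask how much can be gained from delays alone. We give one explicit deterministic pattern of unbounded delays, the same for all problems, and analyze it in exact arithmetic under the assumption that the first two SD stepsizes differ.

For every symmetric positive definite system, in $R^n$ or in a Hilbert space, the *R*-factor of the method is at most the asymptotic conjugate gradient factor of the spectrum. For any $\delta\in(0,1)$, the residual is reduced by a factor $\epsilon$ within $(1+\delta)\frac12\sqrt\kappa\log(1/\epsilon)$ iterations plus an overhead, where $\kappa$ is the condition number. The overhead does not depend on the dimension or on $\epsilon$. It is a polynomial, of high degree, in $\kappa$, $1/\delta$ and the inverse gap between the first two Rayleigh quotients.

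The asymptotic result holds locally for smooth strongly convex functions, and gives *R*-superlinear convergence in every finite dimension. We also prove that on two-dimensional quadratics no choice of delays exceeds the *R*-order $\sqrt3$ of the AS method.

*Keywords:* Linear system; Unconstrained optimization; Gradient method with retards; Convergence rate; Leja points

*Mathematics Subject Classifications:* 65F10; 65K05; 90C52

## 1. INTRODUCTION

Consider the linear system
$$Ax=b, \tag{1.1}$$
where $A$ is symmetric positive definite (SPD) with condition number $\kappa$. With $g_k=Ax_k-b$, a gradient method has the form
$$x_{k+1}=x_k-\alpha_kg_k,\qquad k=0,1,\dots \tag{1.2}$$
The steepest descent (SD) method takes
$$\alpha_k^{\rm SD}=1/R(g_k),\qquad R(g)=\langle g,Ag\rangle/\langle g,g\rangle . \tag{1.3}$$
It zigzags [1], and its worst convergence factor is $(\kappa-1)/(\kappa+1)$. A gradient method with retards [9] takes instead
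$$\alpha_k=\alpha^{\rm SD}_{\nu(k)},\qquad 0\le\nu(k)\le k. \tag{1.4}$$
The choice $\nu(k)=k-1$ gives the Barzilai–Borwein (BB) method [3]. Using each stepsize twice gives the alternate step (AS) method of Dai [5] (see also [16]). Using it $m$ times gives the cyclic SD method.

These methods are usually much faster than the SD method, but the general theory does not reflect this. Extending [7], Dai [5] proved *R*-linear convergence for all stepsizes with his Property (A), and left open why such methods should be better than the SD method. The factor $1-1/\kappa$ was later obtained in [12, 13]. Yang and Yuan [21] showed that the worst factor of the BB method equals that of the SD method. Gu [10] confirmed a prediction of Dai and Fletcher [6]: the cyclic SD method converges superlinearly from almost every starting point if $A$ has fewer than $2m$ distinct eigenvalues. Exceptional starting points exist [14], and superlinear convergence of the BB method fails on open sets in every dimension $n\ge4$ [11].

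The natural benchmark is the asymptotic factor in the classical bound for the conjugate gradient (CG) method [8],
$$\rho(A)=\inf_{d\ge1}\ \min_{\deg p\le d,\ p(0)=1}\ \max_{\lambda\in\sigma(A)}|p(\lambda)|^{1/d}\ \le\ \frac{\sqrt\kappa-1}{\sqrt\kappa+1}, \tag{1.5}$$
where $\sigma(A)$ is the spectrum. If the spectrum is an interval, equality holds in (1.5). If in addition the spectral measure of $g_0$ has a positive density there, no Krylov subspace method has a smaller factor [20].

Gradient methods can reach the right-hand side of (1.5) with Chebyshev or arcsine-distributed stepsizes, which are built from known or estimated ends of the spectrum [2, 15, 22, 23]. Leja points of a known or estimated spectral set serve the same purpose [4, 17]. A method (1.4) with prescribed $\nu$ has no such freedom. It cannot construct a stepsize, or even compare two of them.

We show that this freedom is not needed asymptotically. We exhibit a single sequence $\nu(k)$ such that, whenever $\alpha_0^{\rm SD}\ne\alpha_1^{\rm SD}$,
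$$\limsup_{k\to\infty}\|g_k\|^{1/k}\le\rho(A). \tag{1.6}$$
This follows from a nonasymptotic inequality that does not involve the dimension, so it also has content for large matrices.

Dai [5] observed that repeating a stepsize brings later stepsizes close to inverse eigenvalues, and suggested that this explains the speed of cyclic methods. Our proof makes this explanation rigorous for the new pattern. Its main tool is a Lyapunov function that decreases at the CG rate whenever most stepsizes aim at a dominant part of a recent gradient.

Section 2 defines the method. Section 3 determines the best *R*-order of the class (1.4) in two dimensions. Section 4 contains the main results, and Section 5 extends (1.6) to unconstrained optimization. Limitations are discussed in Section 6.

## 2. ALTERNATE-AND-REPLAY GRADIENT METHOD

Throughout, $A$ is a bounded self-adjoint operator on a real Hilbert space, which may be $R^n$. The methods are invariant under scaling, so we assume
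$$\sigma(A)\subset[1,\kappa],\qquad\kappa\ge2. \tag{2.1}$$
Every inverse SD stepsize lies in $[1,\kappa]$, and $|1-\alpha\lambda|\le\kappa$ when $\lambda,1/\alpha\in[1,\kappa]$. If a gradient vanishes, the method stops and all later gradients are taken to be zero.

The *spectral measure* of $h\ne0$ gives a set $I$ the probability $\|\Pi_Ih\|^2/\|h\|^2$, where $\Pi_I$ is the spectral projection of $A$. Its mean is $R(h)$.

A long run with one stepsize $\alpha$ is a power iteration, but it cannot separate two eigenvalues placed symmetrically about $1/\alpha$. We therefore alternate long runs of two stepsizes, and afterwards use the SD stepsizes observed along the way.

**Algorithm 2.1 (AR method)**

*Step 0.* Take two SD steps, and keep their stepsizes $\alpha_0,\alpha_1$. Set $t:=1$.

*Step 1 (alternate).* Take $t$ steps with $\alpha_0$ and then $t$ steps with $\alpha_1$, and do this $t$ times. Before each of these $2t^2$ steps, record the SD stepsize at the current point.

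*Step 2 (replay).* Take $t$ steps with each recorded stepsize. Set $t:=t+1$ and go to Step 1.

Steps 1 and 2 form *stage* $t$, of length $\ell_t=2t^2(t+1)$. It starts at iteration $k_t$, where $k_1=2$ and $k_{t+1}=k_t+\ell_t$, so that $k_t\sim t^4/2$. The method is (1.4) with $\nu(0)=0$, $\nu(1)=1$ and
$$\begin{aligned}\nu(k_t+j)&=\lfloor j/t\rfloor \bmod 2, &&0\le j<2t^2,\\ \nu(k_t+2t^2+j)&=k_t+\lfloor j/t\rfloor, &&0\le j<2t^3.\end{aligned}\tag{2.2}$$
It needs one product with $A$ per iteration, a fixed number of vectors, and $O(\sqrt k)$ stored scalars.

We shall assume that
$$\gamma:=\min\{1,\ |1/\alpha_0-1/\alpha_1|\}>0. \tag{2.3}$$
This fails only when the third central moment of the spectral measure of $g_0$ vanishes. In $R^n$, such starting points form a proper algebraic subset unless $A$ is a multiple of the identity.

Some assumption is unavoidable. If all stepsizes of the SD method are equal, then every method (1.4) coincides with the SD method, and this case includes the worst zigzag. Otherwise two consecutive SD stepsizes differ, and (2.3) holds if Algorithm 2.1 is started at that point.

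The purpose of Step 1 is to make almost all of its gradients approximate eigenvectors.

**LEMMA 2.2** *Let $0<\eta\le1/8$. Suppose that Step 1 is run with stepsizes $1/a$ and $1/a'$, where $a,a'\in[1,\kappa]$ and $|a-a'|\ge\gamma>0$, and that its gradients $h_0,\dots,h_{2t^2-1}$ are nonzero. Then, for all but at most $2^{22}\kappa^9\gamma^{-2}\eta^{-7}t$ indices $j$, the spectral measure of $h_j$ has at least half of its mass within $3\eta/4$ of $R(h_j)$.*

*Proof* Let $Z$ be a function with values in $[0,1]$. Multiplying a probability measure by $Z$ and normalizing changes the mean of $Z$ from $\mathbb EZ$ to
$$\mathbb EZ^2/\mathbb EZ\ \ge\ \mathbb EZ+\operatorname{Var}Z .$$
Hence the variances of $Z$ along any sequence of such multiplications have sum at most 1.

Put $U=(\lambda-a)^2$, $V=(\lambda-a')^2$ and $Z=UV/\kappa^4$. Let $Z_j$ be $U/\kappa^2$ or $V/\kappa^2$, according to the stepsize used at $h_j$. Within each of the $2t$ runs, the spectral measure is repeatedly multiplied by $Z_j$. From $h_j$ to $h_{j+2t}$ it is multiplied by $Z^t$, and there are $2t$ residue classes of $j$. Writing $\operatorname{Var}_j$ for the variance under the measure of $h_j$, we get
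$$\sum_j(\operatorname{Var}_jZ_j+\operatorname{Var}_jZ)\le4t. \tag{2.4}$$

Let $\zeta=\eta/4$ and $|\lambda-\lambda'|\ge\zeta$. Denote by $\Delta$ the difference between values at $\lambda$ and $\lambda'$. We may assume $U(\lambda)\ge U(\lambda')$, so that $U(\lambda)\ge\zeta^2/4$. We have
$$|\Delta U-\Delta V|\ge2\gamma\zeta,\qquad \Delta(UV)=U(\lambda)\Delta V+V(\lambda')\Delta U .$$
It follows that $\gamma\zeta^3/2\le|\Delta(UV)|+2\kappa^2|\Delta U|$. The same holds with $U$ and $V$ exchanged. Thus
$$|\Delta Z|+|\Delta Z_j|\ge\gamma\zeta^3/(4\kappa^4).$$

Draw $\lambda,\lambda'$ independently from the measure of $h_j$, and let $\pi_j$ be the probability that $|\lambda-\lambda'|\ge\zeta$. Markov's inequality gives
$$\pi_j\le64\kappa^8\gamma^{-2}\zeta^{-6}(\operatorname{Var}_jZ_j+\operatorname{Var}_jZ).$$
By (2.4), $\pi_j\le\zeta/\kappa$ with at most the stated number of exceptions. For such $j$, some point $\lambda'$ has all but $\zeta/\kappa$ of the mass within distance $\zeta$. Then $|R(h_j)-\lambda'|\le2\zeta$, and the claim follows. ■

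## 3. CONVERGENCE ANALYSIS: TWO-DIMENSIONAL CASE

In two dimensions the AS method has *R*-order $\sqrt3$ from almost every starting point, and this is the largest order among the methods tabulated in [5]. We first show that it is the largest in the whole class (1.4), even with unbounded and adaptively chosen delays.

**THEOREM 3.1** *Let $A=\operatorname{diag}(\lambda_1,\lambda_2)$ with $0<\lambda_1<\lambda_2$, and let both components of $g_0$ be nonzero. There is a constant $c$, depending only on $A$ and $g_0$, such that every method (1.4) satisfies*
$$\|g_k\|\ge\exp(-c\,3^{k/2})\,\|g_0\|\qquad\text{for all }k.$$

*Proof* Let $s_k=\log|g_k^{(1)}/g_k^{(2)}|$ and $s=s_{\nu(k)}$. Then
$$\alpha_k^{-1}-\lambda_1=\frac{\lambda_2-\lambda_1}{1+e^{2s}},\qquad \lambda_2-\alpha_k^{-1}=\frac{\lambda_2-\lambda_1}{1+e^{-2s}} .$$
Consequently
$$s_{k+1}=s_k-2s_{\nu(k)},\qquad \|g_{k+1}\|\ge\frac{\lambda_2-\lambda_1}{2\lambda_2}\,e^{-2|s_{\nu(k)}|}\,\|g_k\|. \tag{3.1}$$
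It suffices to prove $|s_k|\le3^{(k+1)/2}|s_0|$. By linearity we may take $s_0=1$.

Relax the recurrence as follows. From a state $(s,P,N)$ with $P,N\ge0$, choose any $y\in[-N,P]$ and move to
$$\big(s-2y,\ \max\{P,s-2y\},\ \max\{N,2y-s\}\big).$$
Every solution of the recurrence in (3.1) is a path of this system starting at $(1,1,1)$.

Let $W_k(s,P,N)$ be the largest value of $\max\{P,N\}$ reachable in $k$ moves. It is nondecreasing in $P$ and $N$. If $W_k$ is convex, then $W_k$ of the new state is convex in $(s,P,N,y)$. Its maximum over $y$ is therefore attained at $y=-N$ or $y=P$, and $W_{k+1}$ is convex too. By induction, only these two moves need be considered.

From $(1,1,1)$, making $i$ moves with $y=-N$ leads to $(2i+1,2i+1,1)$. One move with $y=P$ then leads to $(2i+1)(-1,1,1)$, a multiple of the mirror image of the initial state. Since $2i+1\le3^{(i+1)/2}$ for all integers $i\ge0$, we obtain $W_k(1,1,1)\le3^{(k+1)/2}$. ■

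## 4. CONVERGENCE ANALYSIS: ANY-DIMENSIONAL CASE

Fix $0<\eta\le1/8$, and put $L=\log(1+\kappa/(3\eta))$. Then $\max\{1,\log\kappa\}\le L\le\kappa/\eta$. We use a version of (1.5) at resolution $\eta$,
$$\log\rho_\eta=\inf_\mu\ \max_{\lambda\in\sigma(A)}\int\log\frac{|\lambda-y|+4\eta}{y}\,d\mu(y), \tag{4.1}$$
where $\mu$ ranges over probability measures on $[1,\kappa]$. The point mass at $\kappa$ shows that $\log\rho_\eta\le-1/(2\kappa)$.

Say that a stepsize $\alpha$ *captures* a vector $h\neq0$ if the spectral measure of $h$ has at least half of its mass within $\eta$ of $1/\alpha$. The following property is all that the analysis requires of a method.

**PROPERTY (E)** *A block of consecutive steps (1.2), with inverse stepsizes in $[1,\kappa]$, has Property (E) with defect at most $m$ if it can be cut into a first and a second part so that the following holds. With at most $m$ exceptions, each step of the block lies in the second part and its stepsize captures some gradient of the first part.*

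**THEOREM 4.1** *Assume (2.1). Suppose that a gradient method passes from $g$ to $\bar g\ne0$ through consecutive blocks of lengths $\ell_i$, which have Property (E) with defects at most $m_i$. Then, for every $K>0$,*
$$\log\frac{\|\bar g\|}{\|g\|}\le(\log\rho_\eta+5\eta)\sum_i\ell_i+2L\sum_im_i+\frac{6\kappa L^2}{K}\sum_i\ell_i^2+KL+\frac12\log\frac\kappa\eta. \tag{4.2}$$

*Proof* We work on the lattice $\eta\mathbb Z$ with the kernel
$$H(x)=\log(|x|+3\eta),$$
whose oscillation on $[-\kappa,\kappa]$ is $L$. A *potential* is a finite sum $u=c+\sum_yq_yH(\cdot-y)$ over lattice points $y$. The numbers $q_y$ are its *charges*, and their sum is its *mass*. The proof has four parts.

**(I)** We prove a minimum principle: *if $u$ has nonnegative mass, and all its positive charges lie in a nonempty finite set $S$, then $u\ge\min_Su$ on the lattice.*

By Frullani's formula,
$$H(x)-H(0)=\int_0^\infty(1-e^{-s|x|})\,e^{-3\eta s}\,\frac{ds}s. \tag{4.3}$$
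Approximating the integral by Riemann sums, it suffices to prove the principle for kernels of the form $\text{const}-D$, where
$$D(j\eta)=\sum_ic_ir_i^{|j|}$$
is a finite sum with $c_i>0$ and distinct $r_i\in(0,1)$. We may assume $q\ne0$. We must show that $v=D*q$ attains its maximum at a point where $q>0$.

Let $T$ be the operator on $\ell^1(\eta\mathbb Z)$ that averages the two neighbors. Convolution with $r^{|j|}$ equals $(1-r^2)(1+r^2-2rT)^{-1}$. Hence $v=F(T)q$, where
$$F(z)=\sum_i\frac{c_i'}{\xi_i-z},\qquad c_i'>0,\quad\xi_i>1.$$
The zeros $z_i$ of $F$ interlace its poles, and $F'(z_i)>0$. Partial fractions give
$$\frac1{F(z)}=\beta-\beta'z-\sum_i\frac{1}{F'(z_i)(z_i-z)}=a_0-\sum_{j\ge1}a_jz^j,$$
with $\beta'>0$, $a_j\ge0$ and radius of convergence greater than 1. Moreover, $a_0-\sum_{j\ge1}a_j=1/F(1)>0$. Therefore
$$q=a_0v-\sum_{j\ge1}a_jT^jv .$$
The sequence $v$ is summable and nonzero, and its sum is nonnegative. So it attains a positive maximum. At a maximizing point, $q\ge\max v/F(1)>0$, as required.

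**(II)** Let $E$ be the set of lattice points $z$ whose cell $[z,z+\eta)$ meets $\sigma(A)$. Then $E\subset(0,\kappa]$ and $|E|\le\kappa/\eta$. Fix a nonempty $S\subset E$.

A potential with charges in $S$ is uniquely determined by its mass and its values on $S$, and these may be prescribed freely. Indeed, this is a square linear system. If the mass and values vanish, then $\sum q_xq_yH(x-y)=0$. By (4.3) and the strict positive definiteness of $e^{-s|x|}$, this forces $q=0$, and then $c=0$.

Let $G_S$ be the potential with charges in $S$ that has mass 1 and vanishes on $S$. For $z\in S$, let $\omega_S(\cdot,z)$ be the one that has mass 0 and equals the indicator of $z$ on $S$. By (I), these functions are nonnegative. Every potential $u$ with charges in $S$ satisfies
$$u(x)=\sum_{z\in S}\omega_S(x,z)u(z)+\operatorname{mass}(u)\,G_S(x). \tag{4.4}$$
In particular, $\sum_z\omega_S(x,z)=1$.

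We need three estimates. First, apply (I) to $H(\cdot-z)-H(0)-G_S$ with $z\in S$. This gives
$$0\le G_S\le L\quad\text{on }E\cup\{0\}. \tag{4.5}$$

Second, let $\mu$ be as in (4.1), and let $\hat y$ be the left end of the cell containing $y$. Apply (I) to $G_S-\int H(\cdot-\hat y)\,d\mu(y)$ to get
$$-G_S(0)\le\max_{z\in S}\int[H(z-\hat y)-H(\hat y)]\,d\mu(y).$$
Here $H(\hat y)\ge\log y$. Also $H(z-\hat y)\le\log(|\lambda-y|+4\eta)$ for any $\lambda\in\sigma(A)$ in the cell of $z$. Hence
$$G_S(0)\ge-\log\rho_\eta\ge1/(2\kappa). \tag{4.6}$$

Third, define
$$\Gamma(y)=\sum_{z\in S}\omega_S(0,z)H(z-y)+G_S(0)-H(y).$$
This potential has mass 0 and charges in $S\cup\{0\}$. It vanishes on $S$ by (4.4). By (4.6), $\Gamma(0)\le L+G_S(0)\le3\kappa L\,G_S(0)$. Applying (I) to $3\kappa L\,G_S-\Gamma$, with the set $S\cup\{0\}$, gives $\Gamma\le3\kappa L\,G_S$. Together with (4.6), this shows that every lattice point $y$ satisfies
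$$\sum_{z\in S}\omega_S(0,z)\,[H(z-y)-H(y)]\le\log\rho_\eta+3\kappa L\,G_S(y). \tag{4.7}$$

**(III)** We now define the Lyapunov function. Let $\varphi:E\to[-\infty,\infty)$ be finite somewhere. For each nonempty $S$ on which $\varphi$ is finite, put
$$u_S(x)=\sum_{z\in S}\omega_S(x,z)\varphi(z)-KG_S(x),$$
and let
$$\Psi_K(\varphi)=\max_Su_S(0).$$
The function $\Psi_K$ is nondecreasing in $\varphi$ and nonincreasing in $K$. It satisfies $\Psi_K(\varphi+c)=\Psi_K(\varphi)+c$. By (4.5), taking a singleton for the lower bound,
$$\max\varphi-KL\le\Psi_K(\varphi)\le\max\varphi. \tag{4.8}$$

If $S$ is a maximizing set of largest cardinality, then
$$KG_S(y)\le\max\varphi-\varphi(y)\qquad\text{for all }y\in E. \tag{4.9}$$
This is clear if $y\in S$ or $\varphi(y)=-\infty$. For any other $y$, suppose that $u_S(y)\le\varphi(y)$. Then $u_{S\cup\{y\}}-u_S$ has mass 0 and is nonnegative on $S\cup\{y\}$. By (I) it is nonnegative at 0, contrary to the choice of $S$. So $\varphi(y)<u_S(y)\le\max\varphi-KG_S(y)$.

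For a vector $h\neq0$, put $\varphi_h(z)=\log\|\Pi_{[z,z+\eta)}h\|$ and $\Psi_K(h)=\Psi_K(\varphi_h)$. Then (4.8) gives
$$\log\|h\|-KL-\tfrac12\log(\kappa/\eta)\le\Psi_K(h)\le\log\|h\|. \tag{4.10}$$

**(IV)** Consider one block of length $\ell$ leading from $h$ to $\bar h$. We claim that
$$\Psi_K(\bar h)\le\Psi_K(h)+\ell(\log\rho_\eta+5\eta)+2Lm+6\kappa L^2\ell^2/K. \tag{4.11}$$
We may take $m$ to be the exact number of exceptional steps. Let $h=h_0,\dots,h_N$ be the gradients of the first part, so that $N\le m$. Put
$$\theta=\min_{0\le j\le N}\log\|h_j\|,\qquad\psi=\min\{\varphi_h,\theta\}.$$
Each step multiplies the norm on a cell by at most $\kappa$. Hence $\varphi_{h_N}\le\psi+N\log\kappa$.

Let $1/b_i$, $1\le i\le\ell-m$, be the nonexceptional stepsizes. Each captures some $h_j$. The interval $[b_i-\eta,b_i+\eta]$ meets at most three cells, and $\frac12\log6<1$. So there is $y_i\in E$ with $|y_i-b_i|\le2\eta$ and $\varphi_{h_j}(y_i)\ge\log\|h_j\|-1$. It follows that
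$$\psi(y_i)\ge\theta-N\log\kappa-1. \tag{4.12}$$

For $\lambda$ in the cell of $z$, we have $|\lambda-b_i|\le|z-y_i|+3\eta$. Also $H(y_i)\le\log b_i+5\eta$. Therefore
$$\varphi_{\bar h}\le\chi+m\log\kappa+5\eta\ell,\qquad\text{where}\quad\chi=\psi+\sum_i[H(\cdot-y_i)-H(y_i)]. \tag{4.13}$$
By (4.12) and $\max\psi\le\theta$,
$$\max\chi-\chi(y_i)\le N\log\kappa+1+(\ell-m)L\le2\ell L .$$

Let $S$ be a maximizing set of largest cardinality for $\chi$. By (4.9), $G_S(y_i)\le2\ell L/K$ for every $i$. The same set is admissible for $\psi$, so (4.7) yields
$$\Psi_K(\chi)\le\Psi_K(\psi)+(\ell-m)\big(\log\rho_\eta+6\kappa L^2\ell/K\big).$$
We have $\Psi_K(\psi)\le\Psi_K(h)$, and $-\log\rho_\eta\le L$ by (4.5) and (4.6). Combining these facts with (4.13) proves (4.11).

Summing (4.11) over the blocks and using (4.10) gives (4.2). ■

Our main result follows by combining this theorem with Lemma 2.2. In it, $C$ denotes absolute constants.

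**THEOREM 4.2** *Assume (2.1) and (2.3). For all $k\ge1$ and $0<\eta\le1/8$, the AR method satisfies*
$$\|g_k\|\le(e^{5\eta}\rho_\eta)^k\exp\big(C\kappa^{10}\gamma^{-2}\eta^{-8}k^{7/8}\big)\,\|g_0\|. \tag{4.14}$$
*Consequently:*

*(i) For all $k\ge 1$,*
$$\|g_k\|\le\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^k\exp\big(C\kappa^{10}\gamma^{-2}k^{199/200}\big)\,\|g_0\|. \tag{4.15}$$
*In particular, for $\epsilon,\delta\in(0,1)$, we have $\|g_k\|\le\epsilon\|g_0\|$ whenever*
$$k\ge(1+\delta)\frac{\sqrt\kappa}2\log\frac1\epsilon+\Big(\frac{C\kappa}{\gamma\delta}\Big)^C. \tag{4.16}$$

*(ii) $\limsup_{k\to\infty}\|g_k\|^{1/k}\le\rho(A)$.*

*(iii) The convergence is R-superlinear if the dimension is finite, or if $A$ is a positive multiple of the identity plus a compact operator.*

*Proof* By Lemma 2.2, stage $t$ has Property (E) with defect at most
$$m_t=2t^2+2^{22}\kappa^9\gamma^{-2}\eta^{-7}t^2 .$$
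By iteration $k$, $O(k^{1/4})$ stages have been completed. For these stages,
$$\sum m_t=O(\kappa^9\gamma^{-2}\eta^{-7}k^{3/4}),\qquad\sum\ell_t^2=O(k^{7/4}).$$
Apply Theorem 4.1 to them with $K=k^{7/8}$. There remain $O(k^{3/4})$ steps, each of which adds at most $\log\kappa-\log\rho_\eta\le2L$ to the error term. Since $L\le\kappa/\eta$, we obtain (4.14).

(i) Let $\mu$ be the arcsine distribution on $[1,\kappa]$. For $\lambda\in[1,\kappa]$, the classical integrals are
$$\int\log|\lambda-y|\,d\mu(y)=\log\frac{\kappa-1}4,\qquad\int\log y\,d\mu(y)=\log\frac{(\sqrt\kappa+1)^2}4 .$$
Also $\log(1+x)\le3x^{1/3}$, and $\int|\lambda-y|^{-1/3}d\mu(y)\le C$ because $\kappa\ge2$. Hence
$$\log\rho_\eta\le\log\frac{\sqrt\kappa-1}{\sqrt\kappa+1}+C\eta^{1/3}.$$
Taking $\eta=k^{-3/200}/8$ in (4.14) gives (4.15). Then (4.16) follows from $\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\ge2/\sqrt\kappa$.

(ii) Write a polynomial in (1.5) as $p(\lambda)=\prod_{i=1}^d(1-w_i\lambda)$ with $w_i\in\mathbb C$. Projecting each $w_i$ onto $[1/\kappa,1]$ does not increase $|p|$ on $[1,\kappa]$. After doing so, take $\mu$ uniform on the points $1/w_i$. This gives
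$$\limsup_{\eta\to0}\rho_\eta\le\max_{\sigma(A)}|p|^{1/d}.$$
Now let $k\to\infty$ and then $\eta\to0$ in (4.14).

(iii) In finite dimension, the minimal polynomial shows that $\rho(A)=0$. Suppose that $A-cI$ is compact. Multiply $(1-\lambda/c)^j$ by the factors that annihilate the finitely many eigenvalues outside $[c-\epsilon,c+\epsilon]$. Letting $j\to\infty$ gives $\rho(A)\le\epsilon/c$ for every $\epsilon>0$. ■

The growth of the stages is needed only to reach the limit exactly. With a fixed $t$, the pattern is periodic after Step 0 and stores $2t^2+2$ stepsizes.

**COROLLARY 4.3** *Assume (2.1) and (2.3), and keep $t$ fixed in Algorithm 2.1. Then, for $0<\eta\le1/8$,*
$$\limsup_{k\to\infty}\|g_k\|^{1/k}\le\rho_\eta\exp\big(5\eta+C\kappa^{10}\gamma^{-2}\eta^{-8}/t\big).$$

*Proof* Apply Theorem 4.1 with $K=\sqrt k$, and note that $m_t/\ell_t\le C\kappa^9\gamma^{-2}\eta^{-7}/t$. ■

## 5. EXTENSION TO UNCONSTRAINED OPTIMIZATION

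For the problem $\min f(x)$, put $g_k=\nabla f(x_k)$, and let $\alpha_k^{\rm SD}$ be the exact line search stepsize along $-g_k$. Algorithm 2.1 is otherwise unchanged.

**THEOREM 5.1** *Let $f$ be strongly convex and twice continuously differentiable on a real Hilbert space, with Hessian Lipschitz near the minimizer $x^*$. For every $\gamma>0$ there is a neighborhood of $x^*$ with the following property. If $x_0$ lies in it and $|1/\alpha_0-1/\alpha_1|\ge\gamma$, then the AR method converges to $x^*$, and*
$$\limsup_{k\to\infty}\|x_k-x^*\|^{1/k}\le\rho(\nabla^2f(x^*)).$$
*In particular, the convergence is R-superlinear in $R^n$ for every $n$.*

*Proof* Scale $f$ and choose $\kappa$ so that $A=\nabla^2f(x^*)$ has spectrum in $[2,\kappa-1]$. We may assume $\gamma\le1$. Constants in this proof may depend on $f$, $\gamma$ and $\eta$.

Strong convexity gives $\|x_k-x^*\|=O(\|g_k\|)$ and bounds the line search stepsizes. So, as long as the gradients are small, Taylor's formula gives
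$$1/\alpha_k^{\rm SD}=R(g_k)+O(\|g_k\|),\qquad g_{k+1}=(I-\alpha_kA)g_k+O(\|g_k\|^2), \tag{5.1}$$
and all inverse stepsizes lie in $[1,\kappa]$.

**(I)** We first show that $\Psi_K$ ignores very small components. Precisely, some maximizing set $S$ satisfies
$$\min_S\varphi\ge\max\varphi-|E|KL. \tag{5.2}$$
Take a maximizing set of smallest cardinality. By (4.8), $\max_S\varphi\ge\Psi_K(\varphi)\ge\max\varphi-KL$.

Suppose that the ordered values of $\varphi$ on $S$ have a gap larger than $KL$. Let $S'$ consist of the points above the gap. By (4.5), $u_{S'}\ge\varphi=u_S$ on $S$. The minimum principle gives $u_{S'}(0)\ge u_S(0)$, a contradiction. So there is no such gap, and (5.2) holds.

**(II)** Fix $\eta$, and put $r_t=\|g_{k_t}\|$ and $K_t=t^{7/2}$. We claim that there is $t_0$ such that, for $t\ge t_0$, the condition
$$r_t\le\exp(-t^{15/4}) \tag{5.3}$$
implies
$$\Psi_{K_{t+1}}(g_{k_{t+1}})\le\Psi_{K_t}(g_{k_t})+\ell_t(\log\rho_\eta+5\eta)+O(t^{5/2}). \tag{5.4}$$
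Since $\Psi_K$ is nonincreasing in $K$, it suffices to prove this with $K_t$ on the left.

Write $r=r_t$. Define the linear model $h_0=g_{k_t}$, $h_{j+1}=(I-\alpha_{k_t+j}A)h_j$, which uses the actual stepsizes. Since $\ell_t\le4t^3$, relations (5.1) and (5.3) give, for large $t$ and $0\le j\le\ell_t$,
$$\|g_{k_t+j}\|\le(2\kappa)^{\ell_t}r,\qquad\|g_{k_t+j}-h_j\|\le e^{O(t^3)}r^2\le r^{7/4}. \tag{5.5}$$

Suppose first that $\|h_j\|\le r^{3/2}$ for some $j\le\ell_t$. Then $r_{t+1}\le r^{5/4}$. By (4.10), $\Psi_{K_t}$ decreases during the stage by at least $\frac14t^{15/4}-O(t^{7/2})$. For large $t$ this exceeds $\ell_tL$, and (5.4) follows.

Otherwise, every $h_j$ approximates $g_{k_t+j}$ with relative error at most $r^{1/4}$. For large $t$, the recorded inverse stepsizes are then within $\eta/4$ of the numbers $R(h_j)$. By Lemma 2.2, the model block has Property (E) with defect at most $m_t$. So (4.11) holds for $\bar h=h_{\ell_t}$. By (5.5),
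$$\varphi_{g_{k_{t+1}}}\le\log2+\max\{\varphi_{\bar h},\ \tfrac74\log r\}.$$
The number $\frac74\log r$ lies below $\max\varphi_{\bar h}$ by at least $\frac14t^{15/4}-O(1)$, which exceeds $|E|K_tL$ for large $t$. By (5.2), $\Psi_{K_t}(g_{k_{t+1}})\le\Psi_{K_t}(\bar h)+\log2$. This proves (5.4) in the second case.

**(III)** Take $\eta=1/(20\kappa)$, so that $\log\rho_\eta+5\eta\le-1/(4\kappa)$. If (5.3) holds for the stages $t_0,\dots,t-1$, then (5.4) and (4.10) give
$$\log r_t\le\log r_{t_0}-\frac{k_t-k_{t_0}}{4\kappa}+O(t^{7/2}).$$
Recall that $k_t\sim t^4/2$. If $r_{t_0}$ is small enough, the right-hand side is at most $-t^{15/4}$ for every $t\ge t_0$. By (5.1), $r_{t_0}$ is this small when $x_0$ is close enough to $x^*$. Induction then gives (5.3) for all $t\ge t_0$, and (5.5) shows that the method converges.

Now let $\eta\in(0,1/8]$ be arbitrary. Since (5.3) holds, (5.4) is valid for all large $t$. Summing it, and using (4.10) and (5.5), we obtain $\limsup\|g_k\|^{1/k}\le e^{5\eta}\rho_\eta$. Let $\eta\to0$ as in the proof of Theorem 4.2(ii). ■

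## 6. CONCLUSIONS AND DISCUSSION

Exact SD stepsizes, reused in the fixed order (2.2), attain the asymptotic CG factor on every SPD problem from every starting point whose first two SD stepsizes differ. The method uses no randomization, relaxation, spectral bounds or adaptive tests. On two-dimensional quadratics, the AS method already has the best *R*-order that delays can provide.

The proof identifies a mechanism. A stepsize that captures a recent gradient places a root of the residual polynomial where the residual is large, as a weighted Leja point does. Theorem 4.1 shows that this suffices for the CG rate, whatever the spectrum and the initial weights. It applies to any gradient method with Property (E).

Two ingredients have classical antecedents. The function $\Psi_K$ is a discrete analogue of the Mhaskar–Saff functional [18], taken with respect to the point 0. The minimum principle rests on the rational case of the fact that the reciprocal of a Stieltjes function is a complete Bernstein function [19].

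The results describe what delays can achieve in principle, and we do not propose the AR method as a practical solver. The overhead in (4.16) is very large, so the bound improves on that of the SD method only at very high accuracy. The method is nonmonotone, its intermediate gradients may be large, and the analysis assumes exact arithmetic. No numerical experiments were made.

The theorems also do not give a better rate for the AS or BB method itself, since the pattern (2.2) keeps its first two stepsizes for ever. It remains to determine how small the overhead can be for a deterministic pattern, and how far the classical methods satisfy Property (E) from typical starting points.
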